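# DERIVATIVE ESTIMATION IN ADDITIVE MODELS UNDER CONCURVITY: VARIANCE INFLATION AND THE CRITICAL DIMENSION 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a regressor must vary, given the others, for the derivatives of its additive component to be estimable at the one-dimensional rate. The component has $s\ge2$ square integrable derivatives, the other components are Lipschitz and fixed in number, and the regressor has a marginal density bounded above and away from zero. Squared errors are averaged over a grid after trimming a small fraction of its points. We construct a linear estimator whose risk, under every joint law of the regressors, is bounded by the one-dimensional bias and variance, the latter multiplied by an explicit inflation factor. When the inflation vanishes, a variant is asymptotically equivalent to the local polynomial estimator that knows the other components. Matching lower bounds give the minimax rates for classes of nearly collinear and of singular designs. In particular, the oracle property holds whenever the conditional law of the regressor gives no mass to sets of Hausdorff dimension at most $2/3$. The number $2/3$ cannot be lowered, whatever the smoothness and the order of the derivative.

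**Keywords:** Derivative Estimation, Additive Models, Concurvity, Oracle Property, Minimax Rate, Production Function.

## 1. Introduction.

Consider the additive regression model
$$E(Y\mid X=x)=c+\sum_{\beta=1}^d f_\beta(x_\beta),\qquad x\in[0,1]^d,\tag{1}$$
with $d\ge2$ fixed. The derivatives of the components are often the quantities of interest. If $Y$ is log output and $X$ is the vector of log inputs, they are the output elasticities. We single out one regressor $Z=X_\alpha$, write $f=f_\alpha$, and collect the other regressors in $W$. The law of $(Z,W)$ is called the design.

Stone (1985) showed that (1) can be estimated at the one-dimensional rate. Severance-Lossin and Sperlich (1999) combined marginal integration with local polynomials and obtained derivative estimators with this rate and a bias free of the design. They assumed a joint density bounded away from zero, and they reported difficulties in the sparse regions of their farm data. Such regions are to be expected, since inputs tend to grow together with the size of the farm. Near dependence of this kind is called concurvity (Buja, Hastie and Tibshirani, 1989).

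Later work improved the variance and relaxed the smoothness conditions; see Fan, Härdle and Mammen (1998), Mammen, Linton and Nielsen (1999), and Horowitz, Klemelä and Mammen (2006). These papers, like Ferrere, Gamboa and Loubes (2026), impose conditions on joint or bivariate densities. Wahl (2014) requires a positive angle between the component spaces. Two papers are closer to our question. Jiang, Fan and Fan (2010) derive limit laws in the working model $X_1=X_2+\tau U$ with $\tau\to0$, and find that the effective sample size is $n\tau^2$. Zhang, Chen and Giessing (2026) estimate a first derivative with the oracle variance under a regular density that may vanish on part of the product space.

This paper gives a theory that needs neither a joint density nor an angle condition. All results concern a trimmed average squared error, under the smoothness and marginal density conditions stated in the abstract. First, we define a variance inflation factor at each bandwidth and prove a risk bound in terms of it for every design. Second, we show that vanishing inflation implies the oracle property. Third, we prove matching lower bounds, without logarithmic gaps, for two families of design classes. These locate the point at which the one-dimensional rate is lost. For a design that does not change with $n$, the critical dimension of the conditional law of $Z$ given $W$ is $2/3$.

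The following observation explains this number. A law of dimension $\kappa$ can lie within distance $h^{1/\kappa}$ of a lattice of mesh $h$. A perturbation of $f$ with period $h$ and height $h^s$ is then absorbed by another component, up to an error $h^{s-1+1/\kappa}$. It cannot be detected if $nh^{2s-2+2/\kappa}\le1$. An ordinary local perturbation cannot be detected if $nh^{2s+1}\le1$, and the two exponents agree at $\kappa=2/3$. The main work is to show that no design does worse. Bounding the smallest eigenvalue is not enough for this, because one must also use that the nearly unidentified directions are few.

Section 2 defines the estimators and gives the general results. Section 3 contains the optimal rates. Section 4 interprets them for production functions, and Section 5 concludes. The conditions and all proofs are in the Appendix.

## 2. The Estimator.

Let $(Z_i,W_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with
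$$Y_i=f(Z_i)+g(W_i)+\epsilon_i,\qquad g=c+\sum_{\beta\ne\alpha}f_\beta .$$
The design may depend on $n$. Fix integers $s>\nu\ge1$ and put $\|f\|_s^2=\int_0^1f^2+\int_0^1(f^{(s)})^2$. We estimate $f^{(\nu)}$ at the points $x_j=j/n$, $j=1,\dots,n$. For a set $G$ of retained indices the loss is
$$\|\hat f-f^{(\nu)}\|_G^2=\frac1n\sum_{j\in G}\{\hat f_j-f^{(\nu)}(x_j)\}^2 .$$
At most a fraction $\eta\in(0,1/4]$ of the indices may be trimmed.

**The inflation factor.** Let $h=1/m$ with $m$ an integer, and divide $[0,1]$ into $m$ cells of length $h$. Write $I(z)$ for the cell containing $z$, and let $\mu_w$ be the conditional law of $Z$ given $W=w$. Given $(Z,W)$, draw $Z^*$ from $\mu_W$ conditioned on $I(Z)$. Define
$$q_h=\mu_W(I(Z)),\qquad \Lambda_h=\frac{h^2q_h}{(Z-Z^*)^2}\in(0,\infty].\tag{2}$$
Thus $\Lambda_h$ is small if, given $W$, the regressor spreads over many cells and is not too concentrated within them. For $h=1$ we have $E(1/\Lambda_1)=2E\operatorname{Var}(Z\mid W)$, the counterpart of the residual variance in the classical inflation factor.

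**Construction.** Divide the range of each coordinate of $W$ into $\lceil n^{2/3}\rceil$ equal bins. Let $N$ be the orthogonal projection of $\mathbb R^n$ onto the span of the indicators of these one-dimensional bins, evaluated at the sample. Put $M=\mathrm{Id}-N$. Bold letters denote vectors of sample values.

Given continuous linear functionals $\ell_1,\dots,\ell_n$, define
$$Q(a,\omega)=\sup_{\|\psi\|_s\le1}\ \frac1n\sum_{j=1}^n\omega_j\left\{(a_j^\top M\boldsymbol\psi-\ell_j\psi)^2+|a_j|^2\right\}\tag{3}$$
for $a_j\in\mathbb R^n$ and $\omega\in(0,1]^n$ with $\sum_j\omega_j\ge(1-\eta/2)n$. Minimizing $Q$ is a finite-dimensional convex problem in the variables $(\omega_ja_j,\omega_j)$. Choose $(a,\omega)$ within $1/n$ of the infimum, for instance the first such point in an enumeration of the rational points. Put $G=\{j:\omega_j\ge1/2\}$, so that $|G|\ge(1-\eta)n$.

With $\ell_j\psi=\psi^{(\nu)}(x_j)$, the estimator is
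$$\hat f_j=a_j^\top M\mathbf Y .$$
It is a minimax linear estimator in the tradition of Speckman (1985) and Donoho (1994), except that it also selects the points to be trimmed. It uses no bandwidth and no knowledge of the design.

**THEOREM 1.** *Assume (A1)–(A3) of the Appendix. There is a constant $c_0\in(0,1)$, depending only on $s$ and $R$, with the following property. Let $B_h$ be the $(1-c_0\eta)$-quantile of $\Lambda_h$. With probability tending to one, uniformly over designs,*
$$E\left[\|\hat f-f^{(\nu)}\|_G^2\,\Big|\,(Z_i,W_i)_{i\le n}\right]\le C\min_{h\in\{1,1/2,\dots,1/n\}}\left\{h^{2(s-\nu)}+\frac{1+B_h}{nh^{2\nu+1}}\right\},$$
*where $C$ depends only on $s,R,d$ and $\eta$.*

Some trimming is unavoidable here. If $Z$ coincides with another regressor whenever either lies in a short interval, then $f^{(\nu)}$ is not identified on that interval, although $B_h$ may be small.

Now let $h=1/m\asymp n^{-1/(2s+1)}$. Let $w_j\in\mathbb R^n$ be the weights of the one-dimensional local polynomial estimator of the $\nu$th derivative at $x_j$, with degree $s-1$, kernel $K$ and bandwidth $h$. Put $w_j=0$ if this estimator is undefined. An oracle who knows $g$ would use
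$$f_j^{\rm or}=w_j^\top(\mathbf Y-\mathbf g).$$
To imitate it, solve (3) with $\ell_j\psi=w_j^\top N\boldsymbol\psi$, define $G$ as before, and put
$$\tilde f_j=(w_j+a_j)^\top M\mathbf Y .$$

**THEOREM 2.** *Assume (A1)–(A4), and suppose that $\Lambda_h\to0$ in probability for this sequence of bandwidths. Then*
$$\|\tilde f-f^{\rm or}\|_G=o_P\big(n^{-(s-\nu)/(2s+1)}\big).$$

Under the usual conditions for local polynomials, $f^{\rm or}$ has the design-free bias found by Severance-Lossin and Sperlich (1999). For homoscedastic errors its asymptotic variance is never larger than theirs, by the Cauchy–Schwarz inequality.

The trimmed fraction in Theorem 2 can be made to vanish. The proof shows that $Q=o_P(h^{2(s-\nu)})$ for each $\eta$, and $Q$ is observable. It therefore suffices to use the smallest $\eta\in\{1/4,\dots,1/n\}$ for which $Q\le\eta h^{2(s-\nu)}$, or $\eta=1/4$ if there is none.

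## 3. Optimal Rates and the Critical Dimension.

For $\kappa,\tau\in(0,1]$, let $\mathcal D(\kappa,\tau)$ be the class of designs that satisfy (A1) and, almost surely,
$$\mu_W(J)\le2(|J|/\tau)^\kappa\quad\text{for all intervals }J.$$
This only limits how well $Z$ can be predicted from $W$. For $\kappa<1$ it admits singular conditional laws of dimension $\kappa$.

Let $\mathcal T(\tau)$ consist of the designs in $\mathcal D(1,\tau)$ for which $E|Z-\chi(W)|\le R\tau$ for some measurable $\chi$. These designs concentrate in a tube of width about $\tau$, whose shape is unrestricted.

**THEOREM 3.** *Fix $\kappa$, and let $\tau=\tau_n\in[n^{-1/2},1]$. Put*
$$h_*=\begin{cases}\max\{n^{-1/(2s+1)},\ (n\tau^2)^{-1/(2s-2+2/\kappa)}\}&\text{for }\mathcal D(\kappa,\tau),\\[2pt] \max\{n^{-1/(2s+1)},\ (n\tau^2)^{-1/(2s-1)}\}&\text{for }\mathcal T(\tau).\end{cases}$$
*Under (A2) and (A3), the minimax rate over either class is $h_*^{s-\nu}$, in the following sense.*

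*(a) Uniformly over the class, $\|\hat f-f^{(\nu)}\|_G=O_P(h_*^{s-\nu})$.*

*(b) There is $c>0$ such that, for all large $n$, the class contains a design with the following property. Under standard normal errors, for every estimator $\check f$ and every data-dependent set $G$ with $|G|\ge3n/4$, some regression function satisfying (A2) has*
$$P\big(\|\check f-f^{(\nu)}\|_G\ge c\,h_*^{s-\nu}\big)\ge1/20 .$$

The same estimator attains all of these rates. The lower bound holds even if the design is known and every component has $s$ derivatives. The theorem gives the following thresholds.

| Class | The one-dimensional rate is attainable if and only if |
|---|---|
| $\mathcal T(\tau_n)$ | $\tau_n\gtrsim n^{-1/(2s+1)}$ |
| $\mathcal D(1,\tau_n)$ | $\tau_n\gtrsim n^{-1/(4s+2)}$ |
| $\mathcal D(\kappa,\tau)$, $\tau$ fixed | $\kappa\ge2/3$ |

The last threshold persists for designs that do not depend on $n$.

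**THEOREM 4.** *(a) Let a fixed design satisfy (A1). Suppose that, almost surely, $\mu_W$ gives no mass to any Borel set of Hausdorff dimension at most $2/3$. Then $\Lambda_h\to0$ in probability as $h\to0$. Under (A2)–(A4) the oracle property of Theorem 2 therefore holds.*

*(b) For every $\kappa\in(0,2/3)$ there is a fixed design in $\mathcal D(\kappa,1/2)$ for which, along a subsequence of sample sizes, the lower bound of Theorem 3(b) holds at the rate*
$$n^{-(s-\nu)/(2s-2+2/\kappa)+o(1)}.$$
*This is slower than the one-dimensional rate by a power of $n$.*

The conditional laws in (b) give no mass to sets of dimension below $\kappa$. Hence $2/3$ cannot be replaced by a smaller number in (a).

## 4. Application to Production Function Estimation.

Let (1) describe log output as a function of log inputs, rescaled to $[0,1]$. Firms that face the same prices choose inputs close to a common expansion path. In the extreme case one input is a function of the others, which is the functional dependence problem of Ackerberg, Caves and Frazer (2015). The class $\mathcal T(\tau)$ describes departures of size $\tau$ from such a dependence.

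For this class the Appendix shows that $\Lambda_h=O_P(h/\tau+h^2/\tau^2)$. So the elasticity has the oracle property as soon as the departures are large compared with the one-dimensional bandwidth. In narrower tubes the variance term of Theorem 1, for $\nu=1$, is of order $1/(nh\tau^2)$. Jiang, Fan and Fan (2010) found this order in their working model. Theorem 3 shows that it leads to the optimal rate for tubes of arbitrary shape.

The elasticity tolerates more collinearity than the component itself. Take $X_\beta$ uniform and $Z=X_\beta+U$ modulo 1, with $U$ independent and uniform on $[0,\tau]$. Consider the two models
$$f(z)=-f_\beta(z)=\pm b(\tau\sqrt n)^{-1}\sin2\pi z$$
with standard normal errors. Their Kullback–Leibler divergence is $O(b^2)$, so the centered component cannot be estimated faster than $1/(\tau\sqrt n)$. Consequently, in the range
$$n^{-1/(2s+1)}\ll\tau\ll n^{-1/(4s+2)},$$
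the component has lost the one-dimensional rate over $\mathcal T(\tau)$, while all its derivatives of order below $s$ still have the oracle property.

## 5. Conclusion.

For the trimmed loss, the cost of dependent regressors in derivative estimation is controlled by the quantity (2). One linear estimator adapts to it and is rate optimal over the classes $\mathcal D(\kappa,\tau)$ and $\mathcal T(\tau)$.

The results make no claim at a prescribed point or for the untrimmed loss, and $s$ is taken as known. Their sharpness is in the minimax sense. A particular design can be easier than (2) indicates. For example, when $d\ge3$ and $Z$ is a nonadditive function of $W$, additivity may identify $f$ although $\Lambda_h=\infty$.

## A. Appendix.

Let $R\ge1$ be fixed. The conditions are as follows.

- **A1:** $Z$ has a density between $1/R$ and $R$ on $[0,1]$.
- **A2:** $\|f\|_s\le R$, and each $f_\beta$, $\beta\ne\alpha$, has Lipschitz constant at most $R$.
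- **A3:** $E(\epsilon\mid Z,W)=0$ and $E(\epsilon^2\mid Z,W)\le R$.
- **A4:** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.

Constants $c,C$ do not depend on $n$, $h$, the design, or the dimension $r$ below. Constants $C_\delta$ may also depend on $\delta$. We write $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

For an interval $I$ of length $h$ and a function $\Psi:I\to\mathbb R^r$ with $s$ square integrable derivatives, put
$$S_I(\Psi)^2=h\int_I|\Psi'|^2,\qquad \rho_I(\Psi)^2=h^{2s-1}\int_I|\Psi^{(s)}|^2 .$$

**Lemma 1.** *(i) There is a polynomial $v$ of degree less than $s$, linear in $\Psi$, with $h^j\sup_I|\Psi^{(j)}-v^{(j)}|\le\rho_I$ for $0\le j<s$.*

*(ii) For $1\le j<s$ we have $h^j\sup_I|\Psi^{(j)}|\le C(S_I+\rho_I)$.*

*(iii) Let $\mu$ be a measure on $I$ with density at most $R$ and mass at least $\delta h$. Every polynomial $v$ of degree less than $s$ satisfies $\sup_I|v|^2\le C_\delta h^{-1}\int|v|^2d\mu$. Moreover $S_I^2\le C_\delta(h^{-1}\int|\Psi|^2d\mu+\rho_I^2)$.*

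*(iv) If $S_I>\rho_I$, there is a subinterval of length at least $ch$ on which $|\Psi(x)-\Psi(y)|\ge S_I|x-y|/(2h)$.*

**Proof:** Rescale to $h=1$. Part (i) is Taylor's formula with the Cauchy–Schwarz inequality. Part (ii) follows from (i) and the equivalence of norms on polynomials, applied to each coordinate of $v'$.

For a nonzero scalar polynomial of degree less than $s$, the set where $|v|\le t\sup_I|v|$ has length at most $Ct^{1/(s-1)}$, by the Remez inequality. Choose $t$ so that this set has $\mu$-mass at most $\delta/2$, and sum over coordinates. This gives the first claim of (iii). The second follows from it and (i).

For (iv), we have $\int_I|\Psi''|^2\le CS_I^2$, by assumption if $s=2$ and by (ii) otherwise. Hence $|\Psi'(x)-\Psi'(y)|\le CS_I|x-y|^{1/2}$. Take $x_0$ with $|\Psi'(x_0)|\ge S_I$. Within a fixed distance of $x_0$, the component of $\Psi'$ along $\Psi'(x_0)$ is at least $S_I/2$. ∎

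The next lemma is the main step. Its hypothesis bounds only the largest eigenvalue of the residual covariance, while its conclusion bounds the full Euclidean length of the derivatives.

**Lemma 2.** *Assume (A1). Let $h=1/m$, $\delta\in(0,1)$, $\sigma,B\in(0,\infty)$ and $P(\Lambda_h>B)\le\delta$. Let $\Psi:[0,1]\to\mathbb R^r$ satisfy $\int|\Psi^{(s)}|^2\le1$. Suppose there are a set $A$ of values of $(Z,W)$ with $P(A)\ge1-\delta$ and a function $\Gamma$ such that $\xi=\Psi(Z)-\Gamma(W)$ satisfies*
$$E[1_A\,\xi\xi^\top]\preceq\sigma\,\mathrm{Id}.$$
*Then on all but $C_0\delta m$ cells $I$,*
$$h^{2j}\sup_I|\Psi^{(j)}|^2\le C_\delta\{h^{2s}+\sigma\min(r,m)+\sigma mB\},\qquad1\le j<s,$$
*where $C_0\ge1$ depends only on $s$ and $R$.*

**Proof:** Write $q=q_h$.

*Step 1: pruning.* We use the familiar peeling construction of the cores of a graph. Initially all cells and all values $w$ are alive. At stage $k=0,1,\dots$ the current set is
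$$\{(z,w)\in A:\ \mu_w(I(z))\le2^{-k},\ I(z)\text{ and }w\text{ are alive}\}.$$
Delete every $w$ given which the current set has conditional probability below $\delta$. Then delete every cell in which the updated current set has probability below $\delta h$. Repeat until no cell is deleted. Call the resulting set $A_k$ and the family of living cells $\mathcal C_k$.

The sets $A_k$ decrease, and they are empty once $m2^{-k}<\delta$. By construction,
$$P(A_k,\,Z\in I)\ge\delta h\ \ (I\in\mathcal C_k),\qquad P(A_k\mid W)\in\{0\}\cup[\delta,1].\tag{4}$$
Each cell and each $w$ is deleted only once. So all deletions together remove probability at most $2\delta$ from the current sets.

For $I\in\mathcal C_0$ let $k(I)$ be the last $k$ with $I\in\mathcal C_k$. A point of $A$ with $2^{-k-1}<q\le2^{-k}$ lies in $A_k$ unless a deletion removed it. Therefore
$$P\big(I(Z)\in\mathcal C_0,\ q>2^{-k(I(Z))-1}\big)\ge1-3\delta.\tag{5}$$

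*Step 2: the badly identified directions are few.* Work in $L^2$ of the design restricted to $A_k$, with norm $\|\cdot\|_k$. Let $E_k$ be the projection onto functions of $W$. Let $\Pi_k$ be the projection onto functions of $Z$ that are polynomials of degree less than $s$ on each cell of $\mathcal C_k$.

The range of $\Pi_k$ has an orthonormal basis with $s$ elements supported in each such cell. By (4) and Lemma 1(iii), these elements satisfy $e^2\le C_\delta m$. If $e$ is supported in $I$, then
$$\|E_ke\|_k^2=E\,\frac{E(e1_{A_k}\mid W)^2}{P(A_k\mid W)}\le C_\delta m\,E\big[\mu_W(I)^21\{\mu_W(I)\le2^{-k}\}\big],$$
with $0/0=0$. Summing over the basis gives
$$\operatorname{tr}(\Pi_kE_k\Pi_k)\le C_\delta m\,E[q1\{q\le2^{-k}\}].$$

Let $U_k$ be the span of the eigenfunctions of $\Pi_kE_k\Pi_k$ with eigenvalue above $1/2$. Since $\sum_k2^kq1\{q\le2^{-k}\}\le2$, we have $\sum_k2^k\dim U_k\le C_\delta m$. Define decreasing subspaces of $H_{-1}=\mathbb R^r$ by
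$$H_k=\operatorname{span}\{E[1_{A_l}e(Z)\Psi(Z)]:\ e\in U_l,\ l\ge k\},\qquad k\ge0.$$
Then
$$\sum_{k\ge0}2^k\dim H_k\le C_\delta m.\tag{6}$$

*Step 3: the other directions are small.* Let $\Phi_k$ be the projection of $\Psi$ onto $H_{k-1}\ominus H_k$. For $u$ in this subspace put $\psi=u^\top\Psi$. Then $\Pi_k\psi$ is orthogonal to $U_k$, and $(\mathrm{Id}-E_k)\psi=(\mathrm{Id}-E_k)u^\top\xi$. Hence
$$\|\Pi_k\psi\|_k\le2\|\Pi_k(\mathrm{Id}-E_k)\Pi_k\psi\|_k\le2\|\Pi_k(\mathrm{Id}-E_k)u^\top\xi\|_k+2\|\psi-\Pi_k\psi\|_k .$$
The map $u\mapsto\Pi_k(\mathrm{Id}-E_k)u^\top\xi$ has norm at most $\sqrt\sigma$ and rank at most $sm$. Lemma 1(i) gives $\|\psi-\Pi_k\psi\|_k^2\le Rh^{2s}\int(\psi^{(s)})^2$. Summing over an orthonormal basis of $H_{k-1}\ominus H_k$, we obtain
$$E[1_{A_k}|\Phi_k|^2]\le C\sigma\min\{\dim(H_{k-1}\ominus H_k),\,sm\}+Ch^{2s}\int|\Phi_k^{(s)}|^2 .$$
The minima add up to at most $\min(r,\,sm+\dim H_0)$. With (6), this gives
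$$\sum_kE[1_{A_k}|\Phi_k|^2]\le C_\delta\Delta,\qquad\Delta=h^{2s}+\sigma\min(r,m).$$

For $I\in\mathcal C_0$ write $\Psi=\Psi_I^0+\Psi_I^1$, where $\Psi_I^0$ is the projection onto $H_{k(I)}$ and $\Psi_I^1=\sum_{k\le k(I)}\Phi_k$. The $\Phi_k$ take orthogonal values and the $A_k$ decrease, so
$$\sum_{I\in\mathcal C_0}E\big[1_{A_{k(I)}}1\{Z\in I\}|\Psi_I^1|^2\big]\le C_\delta\Delta .$$
Also $\sum_I\rho_I(\Psi)^2\le mh^{2s}$, and projecting $\Psi$ does not increase $\rho_I$. By (4), Lemma 1(iii) and Markov's inequality, all but $\delta m$ cells of $\mathcal C_0$ satisfy
$$S_I(\Psi_I^1)^2+\rho_I(\Psi)^2\le C_\delta\Delta.\tag{7}$$

*Step 4: the badly identified directions are flat.* Let $P_k$ project onto $H_k$, and put
$$D=1_A(Z,W)\,1_A(Z^*,W)\sum_{k\ge0}2^k\,|P_k\{\Psi(Z)-\Psi(Z^*)\}|^2 .$$
The pairs $(Z^*,W)$ and $(Z,W)$ have the same law, and $\Gamma(W)$ cancels in the difference. So (6) gives $ED\le C_\delta\sigma m$. Thus $P(D>t)\le\delta$ for some $t\le C_\delta\sigma m$.

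Call $I\in\mathcal C_0$ steep if $S_I(\Psi_I^0)^2>\max\{\rho_I(\Psi)^2,\,8tB\}$. For a steep cell let $J_I$ be the subinterval that Lemma 1(iv) provides for $\Psi_I^0$. Suppose that $Z,Z^*\in J_I$, that both pairs lie in $A$, that the event in (5) occurs, and that $\Lambda_h\le B$. Then
$$D\ge2^{k(I)}S_I(\Psi_I^0)^2\,\frac{(Z-Z^*)^2}{4h^2}\ge2^{k(I)}S_I(\Psi_I^0)^2\,\frac q{4B}>t .$$
Consequently the probability that $Z,Z^*\in J_I$ for some steep $I$ is at most $7\delta$. On the other hand, by the Cauchy–Schwarz inequality and (A1),
$$P(Z,Z^*\in J_I)=E\,\frac{\mu_W(J_I)^2}{\mu_W(I)}\ge\frac{P(Z\in J_I)^2}{P(Z\in I)}\ge ch,$$
with $c$ independent of $\delta$. So at most $C\delta m$ cells are steep.

By (5), at most $3R\delta m$ cells lie outside $\mathcal C_0$. On every cell of $\mathcal C_0$ that is not steep and satisfies (7), the assertion follows from Lemma 1(ii). ∎

For $\Psi=(\psi_1,\dots,\psi_r)$ let $\boldsymbol\Psi$ be the $n\times r$ matrix with rows $\Psi(Z_i)^\top$. Call $\Psi$ *admissible* if
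$$\sum_l\|\psi_l\|_s^2\le1\quad\text{and}\quad\|M\boldsymbol\Psi\|_{op}\le1 .$$

**Lemma 3.** *Assume (A1). There is a nonrandom set $A$ with $P(A)=1-o(1)$ such that, with probability $1-o(1)$, every admissible $\Psi$ satisfies $E[1_A\xi\xi^\top]\preceq(C/n)\,\mathrm{Id}$ for some $\Gamma$. Here the expectation is over a new observation $(Z,W)$. Both $o(1)$ terms are uniform over designs.*

**Proof:** Let $m_1=\lceil n^{1/(2s)}\rceil$. Let the vector $e(z)$ contain an orthonormal basis, in $L^2[0,1]$, of the piecewise polynomials of degree less than $s$ on $m_1$ equal cells. Its length is $p=sm_1=O(n^{1/4})$. For a set $A$ put
$$\bar e_A(W)=E(e(Z)\mid W,A),\qquad\Sigma_A=E[1_A(e-\bar e_A)(e-\bar e_A)^\top]+n^{-1}\mathrm{Id},$$
with $\bar e_A=0$ where it is undefined. The eigenvalues of $\Sigma_A$ lie in $[1/n,R+1]$.

We first remove points of high leverage, following the idea of Dunagan and Vempala (2004). Let $\lambda=n^{3/10}$ and
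$$A^+=A\cap\{(e-\bar e_A)^\top\Sigma_A^{-1}(e-\bar e_A)\le\lambda\}.$$
Conditional means minimize second moments, so
$$\Sigma_{A^+}\preceq\Sigma_A-E[1_{A\setminus A^+}(e-\bar e_A)(e-\bar e_A)^\top].$$
By concavity, $\log\det\Sigma_{A^+}\le\log\det\Sigma_A-\lambda P(A\setminus A^+)$.

Start from the whole space and iterate until $\Sigma_{A^+}\succeq\Sigma_A/2$. Every earlier step at least halves the determinant, so the iteration stops. The total probability removed is at most $p\log((R+1)n)/\lambda=o(1)$.

From now on $A$ denotes the last $A^+$, with corresponding $\bar e$ and $\Sigma$. On $A$, the vector $e$ lies in the ellipsoid used in the last step, and by convexity so does $\bar e$. Hence $\zeta=1_A\Sigma^{-1/2}(e-\bar e)$ satisfies
$$|\zeta|^2\le8\lambda,\qquad E(\zeta\mid W,1_A)=0,\qquad E\zeta\zeta^\top=\mathrm{Id}-(n\Sigma)^{-1}.$$
Let $\Xi$ be the matrix with rows $\zeta_i^\top$. Then $E\|\Xi^\top\Xi/n-E\zeta\zeta^\top\|_F^2\le8\lambda p/n=o(1)$.

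Let $N_*$ project onto the span of the vectors $(1_A(Z_i,W_i)\gamma(W_i))_{i\le n}$, where $\gamma$ is a bin indicator or a coordinate of $\bar e$. Given all $W_i$ and $1_A(Z_i,W_i)$, the matrix $N_*$ is fixed and the $\zeta_i$ are independent and centered. Therefore
$$E\|N_*\Xi\|_F^2\le8\lambda\,(d\lceil n^{2/3}\rceil+p)=o(n).$$
So with probability $1-o(1)$ we have $\Xi^\top(\mathrm{Id}-N_*)\Xi\succeq(n/2)\mathrm{Id}-\Sigma^{-1}$.

Dropping observations and adding regressors can only reduce a residual sum of squares. On the preceding event, every $v=\theta^\top e$ therefore satisfies
$$|M\mathbf v|^2\ge|(\mathrm{Id}-N_*)\Xi\Sigma^{1/2}\theta|^2\ge\tfrac n2\,\theta^\top\Sigma\theta-|\theta|^2 .$$

With probability $1-o(1)$, each of the $m_1$ cells contains at most $2Rn/m_1$ observations. For any $\psi$, let $v=\theta^\top e$ be its piecewise approximation from Lemma 1(i). Since $nm_1^{-2s}\le1$, the quantities $|\theta|^2$, $|\boldsymbol\psi-\mathbf v|^2$ and $nE(\psi-v)^2$ are all at most $C\|\psi\|_s^2$. It follows that
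$$nE\big[1_A\{\psi(Z)-\theta^\top\bar e(W)\}^2\big]\le C(|M\boldsymbol\psi|^2+\|\psi\|_s^2).$$
The vector $\theta$ is linear in $\psi$. Taking $\psi=u^\top\Psi$ for unit vectors $u$ proves the lemma. ∎

The next lemma adds trimming to the known duality between minimax linear and Bayes linear estimation (Pilz, 1986).

**Lemma 4.** *Fix the sample of regressors. Suppose every admissible $\Psi$ satisfies $|\ell_j\Psi|^2\le t$ for all but $\eta n/2$ indices $j$, where $\ell_j$ acts coordinatewise. Then $\inf Q\le t$.*

**Proof:** The functionals in (3) have representers in a finite-dimensional subspace of the Sobolev space. Use orthonormal coordinates there, and let $T$ be the matrix of $\psi\mapsto M\boldsymbol\psi$. Then
$$Q(a,\omega)=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le1}\frac1n\sum_j\omega_j\{(T^\top a_j-\ell_j)^\top\Sigma(T^\top a_j-\ell_j)+|a_j|^2\}.$$
The expression is linear in $\Sigma$, which ranges over a compact convex set. It is continuous and convex in $(\omega_ja_j,\omega_j)_j$, being a sum of perspectives of convex quadratics. By the minimax theorem (Sion, 1958), the infimum and the maximum can be interchanged.

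For fixed $\Sigma$, the minimum of the $j$th bracket over $a_j$ is $\ell_j^\top\Sigma_*\ell_j$, where
$$\Sigma_*=\Sigma-\Sigma T^\top(\mathrm{Id}+T\Sigma T^\top)^{-1}T\Sigma .$$
We have $0\preceq\Sigma_*\preceq\Sigma$ and $T\Sigma_*T^\top\preceq\mathrm{Id}$. Writing $\Sigma_*=\sum_l\psi_l\psi_l^\top$ thus gives an admissible $\Psi$ with $\ell_j^\top\Sigma_*\ell_j=|\ell_j\Psi|^2$. Take $\omega_j=1$ where this is at most $t$, and let the other $\omega_j$ tend to zero. ∎

**Proof of Theorem 1:** By (A2), $|M\mathbf g|^2\le Cn^{-1/3}$. For any choice of the $\ell_j$, conditions (A2) and (A3) then give
$$E\Big[\frac1n\sum_{j\in G}(a_j^\top M\mathbf Y-\ell_jf)^2\,\Big|\,(Z_i,W_i)_{i\le n}\Big]\le C\,Q(a,\omega),\tag{8}$$
with $C$ independent of $\eta$.

Put $c_0=1/(4C_0)$. On the event of Lemma 3, and for large $n$, apply Lemma 2 with $\delta=c_0\eta$, $\sigma=C/n$ and $B=B_h$, for any $m\le n$ with $B_h<\infty$. A cell contains at most $2n/m$ grid points. So every admissible $\Psi$ satisfies
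$$|\Psi^{(\nu)}(x_j)|^2\le C_\delta h^{-2\nu}\{h^{2s}+m(1+B_h)/n\}$$
for all but $\eta n/2$ indices. Lemma 4 and (8) complete the proof, since the tolerance $1/n$ is absorbed by the variance term. ∎

**Proof of Theorem 2:** Note that $m/n\asymp h^{2s}$. Fix an integer $T$, and divide each cell into $T$ subcells.

*Preliminaries.* Since $q_h\le\min(1,\Lambda_h)$, we have $Eq_h\to0$. The law of $(W,Z,Z^*)$ at scale $h/T$ has density at most $q_h/q_{h/T}$ with respect to its law at scale $h$. Also $P(q_{h/T}<tq_h)\le Tt$. Hence
$$P(\Lambda_{h/T}>B)\le Tt+t^{-1}P(\Lambda_h>B)\qquad(t,B>0),$$
and $\Lambda_{h/T}\to0$ in probability.

Take an orthonormal basis in $L^2[0,1]$ of the piecewise polynomials of degree less than $s$ on the subcells, each element supported in one subcell. Let $\Pi$ project $\mathbb R^n$ onto the span of their sample values. By Bernstein's inequality, the following hold with probability tending to one:

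- each subcell contains at most $2Rnh/T$ observations;
- the empirical Gram matrix of the basis is at least $\mathrm{Id}/(2R)$;
- the normalized local polynomial moment matrices at all $x_j$ are at least $c\,\mathrm{Id}$.

Let $L$ be the matrix with rows $h^\nu w_j^\top$. Its entries are then $(nh)^{-1}K_j((Z_i-x_j)/h)$, where the $K_j$ are uniformly Lipschitz and vanish outside $[-1,1]$. The absolute row and column sums of $L$ are bounded, so $\|L\|_{op}\le C$. Each row sums to zero, because $\nu\ge1$. Approximating each row by a vector that is constant on subcells gives $\|L(\mathrm{Id}-\Pi)\|_F^2\le Cm/T^2$.

For a basis function $e$, conditioning on the $W_i$ gives
$$E|N\mathbf e|^2\le nE[E(e\mid W)^2]+E\sum_iN_{ii}E(e^2\mid W_i).$$
Since $\sum_ee^2\le CTm$, it follows that
$$\|N\Pi\|_F^2\le\frac{2R}n\sum_e|N\mathbf e|^2=O_P\{Tm(Eq_h+n^{-1/3})\}=o_P(m).$$
Choose $\theta=\theta_n\to0$ such that $\|N\Pi\|_F^2\le\theta^2m$ with probability tending to one. We work on all these events and that of Lemma 3, with $n$ large. In particular,
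$$\|LN\|_F^2\le Cm(\theta^2+T^{-2}).\tag{9}$$

*The value of the convex problem.* Let $\Psi$ be admissible. Let $U$ be the span of the eigenvectors of $\Pi N\Pi$ with eigenvalue above $\theta$, so that $\dim U\le\theta m$. Let $\Psi^0$ be the projection of $\Psi$ onto $\boldsymbol\Psi^\top U\subset\mathbb R^r$, and put $\Psi^1=\Psi-\Psi^0$. Both are admissible.

The columns of $\Pi\boldsymbol\Psi^1$ are orthogonal to $U$. By Lemma 1(i), $\|(\mathrm{Id}-\Pi)\boldsymbol\Psi^1\|_F^2\le CmT^{-2s}$. Therefore
$$\|\Pi\boldsymbol\Psi^1\|_F\le2\|\Pi M\Pi\boldsymbol\Psi^1\|_F\le2\sqrt{sTm}+C\sqrt m\,T^{-s},\qquad\|N\Pi\boldsymbol\Psi^1\|_F^2\le\theta\|\Pi\boldsymbol\Psi^1\|_F^2 .$$
Moreover $\|M\boldsymbol\Psi^0\|_F^2\le\theta m$. Since $N\boldsymbol\Psi-\boldsymbol\Psi^0=N\boldsymbol\Psi^1-M\boldsymbol\Psi^0$, we get
$$\|LN\boldsymbol\Psi-L\boldsymbol\Psi^0\|_F^2\le Cm(\theta T+T^{-2s}).\tag{10}$$

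Because the rows of $L$ sum to zero, the $j$th row of $L\boldsymbol\Psi^0$ has length at most
$$C\int_{[x_j-h,\,x_j+h]\cap[0,1]}|(\Psi^0)'| .$$
The function $\Psi^0$ takes values in a space of dimension $o(m)$. Apply Lemma 2 to it twice, each time with $B=o(1)$.

- At scale $h$ and with $\delta=\delta_1$, it gives $|(\Psi^0)'|\le C_{\delta_1}h^{s-1}$ outside $C_0\delta_1m$ cells.
- At scale $h/T$ and with $\delta=\delta_2$, it gives $|(\Psi^0)'|\le C_{\delta_2}(h/T)^{s-1}$ outside a set $F$ of length at most $C_0\delta_2$.

For all but $C\delta_1n$ indices $j$, the window around $x_j$ avoids the first exceptional set and meets $F$ in length at most $h\delta_2/\delta_1$. Combine this with (10) and Markov's inequality. For all but $C\delta_1n$ indices,
$$h^{\nu-s}|\ell_j\Psi|\le C_{\delta_2}T^{-1}+C_{\delta_1}\big\{\delta_2+(\theta T+T^{-2s})^{1/2}\big\}.$$
Choose $\delta_1$ with $C\delta_1\le\eta/2$, then $\delta_2$ small, then $T$ large, and let $n\to\infty$. The bound is uniform in $\Psi$, so Lemma 4 gives $Q(a,\omega)=o_P(h^{2(s-\nu)})$.

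*Conclusion.* We have
$$\tilde f_j-f_j^{\rm or}=(a_j^\top M\mathbf Y-\ell_jf)+w_j^\top M\mathbf g-w_j^\top N\boldsymbol\epsilon .$$
The first term is $o_P(h^{s-\nu})$ in $\|\cdot\|_G$ by (8). So is the second, since $|LM\mathbf g|^2\le Cn^{-1/3}$. So is the third, by (A3) and (9), because $T$ is arbitrary. ∎

**Lemma 5.** *Let the coordinates of $W$ be independent and uniform, and let $X_\beta$ be one of them. Let $Z=X_\beta+U$ modulo 1, with $U$ independent of $W$. Let $h=1/m$ and $k\in\{1,m\}$, and suppose $U$ modulo $1/k$ lies in $[0,v]$. If $nh$ is large enough and*
$$nk\,h^{2s+1}\min(1,v^2/h^2)\le1,\tag{11}$$
*then the lower bound of Theorem 3(b) holds for this design with $h$ in place of $h_*$.*

**Proof:** Let $\phi(u)=u^{s+1}(1-u)^{s+1}$. On the cell $[lh,(l+1)h]$ put $f(z)=\pm bh^s\phi(mz-l)$. Use independent fair signs if $k=1$, and one common fair sign if $k=m$. Put $f_\beta=-f$, and let the other components vanish. For small $b$, (A2) holds.

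Reversing one free sign changes $f$ by a $1/k$-periodic function of height at most $Cbh^s$ and Lipschitz constant at most $Cbh^{s-1}$. Its support has length $kh$. The regression function $f(Z)-f(X_\beta)$ thus changes by at most $Cbh^s\min(1,v/h)$, and only on an event of probability at most $2kh$. By (11), the two laws of the sample have Kullback–Leibler divergence at most $Cb^2$. Choose $b$ so that their total variation distance is at most $1/5$.

Since $\phi^{(\nu)}$ is a nonzero polynomial, $|f^{(\nu)}(x_j)|\ge ch^{s-\nu}$ at nine tenths of the grid points when $nh$ is large. At each of these points, any estimator errs by at least $ch^{s-\nu}$ with probability at least $2/5$, averaged over the signs. The fraction of grid points with such an error thus has mean at least $0.36$. It is therefore at least $0.3$ with probability at least $0.06$. In that case at least $n/20$ of these points lie in $G$. Some fixed choice of signs attains this probability. ∎

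**Proof of Theorem 3:** (a) From (2), with $u=h\sqrt{q_h/B}$,
$$P(\Lambda_h>B\mid Z,W)\le q_h^{-1}\mu_W([Z-u,Z+u]),\qquad P(q_h<\delta h)\le\delta.\tag{12}$$
In $\mathcal D(\kappa,\tau)$ the first bound is at most
$$4\,\{h^2q_h^{1-2/\kappa}/(\tau^2B)\}^{\kappa/2}.\tag{13}$$
With the second bound this gives $\Lambda_h=O_P(h^{3-2/\kappa}/\tau^2)$, uniformly over the class and over $h$.

In $\mathcal T(\tau)$, the variable $Z$ lies within $R\tau/\delta$ of $\chi(W)$ with probability at least $1-\delta$. This window meets at most $2R\tau/(\delta h)+2$ cells. So $q_h\ge C_\delta^{-1}\min(1,h/\tau)$ with probability at least $1-2\delta$. Now (13) with $\kappa=1$ gives $\Lambda_h=O_P(h/\tau+h^2/\tau^2)$, again uniformly.

In both cases take $m=\lceil1/h_*\rceil$. Then $1+B_h\le Cnh^{2s+1}$, and Theorem 1 gives the claim.

(b) Apply Lemma 5 with $m=\lceil1/h_*\rceil$, so that $h_*/2\le h\le h_*$ and $nh\to\infty$. In each case below $Z$ is uniform.

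For $\mathcal T(\tau)$, let $U$ be uniform on $[0,\tau]$, with $k=1$ and $v=\tau$. The conditional density is at most $1/\tau$, we have $E|Z-X_\beta|\le\tau$, and (11) holds.

For $\mathcal D(\kappa,\tau)$ with $h_*=n^{-1/(2s+1)}$, let $U$ be uniform on $[0,1]$, with $k=v=1$. Otherwise let $k=m$ and $v=\tau h^{1/\kappa}$, and let $U$ be uniform on $\bigcup_{l=0}^{m-1}[lh,lh+v]$. An arc of length $t\le h$ has mass at most $h\min(1,t/v)\le(t/\tau)^\kappa$. A longer arc has mass at most $2t$. So the design belongs to the class. Condition (11) reads $n\tau^2h^{2s-2+2/\kappa}\le1$, which holds. ∎

**Proof of Theorem 4:** (a) For a finite Borel measure $\mu$ on the line and $t>0$, the set where
$$\limsup_{u\to0}u^{-2/3}\mu([z-u,z+u])>t$$
has finite $2/3$-dimensional Hausdorff measure (Mattila, 1995, Theorem 6.9). The hypothesis therefore gives $\mu_W([Z-u,Z+u])=o(u^{2/3})$ almost surely.

For fixed $B$, the first bound in (12) is then $o(1)\,(h/q_h)^{2/3}$ almost surely. By the second bound in (12) and dominated convergence, $\limsup_{h\to0}P(\Lambda_h>B)\le\delta$ for every $\delta>0$.

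(b) Choose integers $0=a_0<b_0<a_1<b_1<\cdots$ with $a_{j+1}=\lfloor(b_j-a_j)/\kappa\rfloor$ and $a_j/b_j\to0$. Let the binary digits of $U$ be independent and fair at the positions in the blocks $(a_j,b_j]$, and zero elsewhere.

At least $\kappa l$ of the first $l$ digits are random, for every $l$. So a dyadic interval of length $2^{-l}$ has mass at most $2^{-\kappa l}$. An arc of length $t$ is covered by two dyadic intervals of length at most $2t$. The design of Lemma 5 with this $U$ therefore lies in $\mathcal D(\kappa,1/2)$.

Take $k=m=2^{b_j}$ and $v=2^{-a_{j+1}}=h^{1/\kappa+o(1)}$. Condition (11) holds for
$$n=\lfloor h^{2-2s}v^{-2}\rfloor=h^{-(2s-2+2/\kappa)+o(1)},$$
and $nh\to\infty$. Lemma 5 gives the result. ∎
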